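# Semiparametric ARX Neural Network Models with Any Number of Integrated Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study neural network estimation and forecasting in semiparametric nonlinear autoregressive models with exogenous variables (NLARX) whose regressors contain $k$ stochastic trends. The errors and the increments of the regressors are sub-Gaussian, and the nonlinear part is a mixture of hidden units with bounded total weight. Mean squared error is averaged along the sample path. On Barron's Fourier class, a recursive combination of network forecasts converges at rate $n^{-1/2}$ if $k=1$ and at rate $n^{-1/3}$ for every $k\ge2$. For logistic or ridgelet units with bounded slopes the rates are $n^{-2/3}$ and $n^{-3/5}$. For Gaussian radial basis units with widths bounded below they are $n^{-2/3}$ and $n^{-k/(k+1)}$. All rates hold up to logarithmic factors, and all are minimax when the regressors form an exogenous Gaussian random walk. In that case no linear smoother is uniformly consistent on Barron's class once $k\ge3$. As an application, we treat jointly Gaussian data with regressors that are not cointegrated among themselves. There, penalized least squares has the same in-sample rates under short-memory serial correlation and endogeneity, without instruments.

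KEYWORDS: unit roots; nonparametric cointegration; transient regressors; sigmoid, radial basis, ridgelet and Fourier networks; minimax rate; forecasting.

## 1 Introduction

Convergence rates for artificial neural networks (ANNs) in time series are usually derived from weak dependence (e.g. Chen and Shen (1998), Chen and White (1999), and recently Kohler, Krzyżak and Molinero Römer (2026)). Chen, Racine and Swanson (2001, hereafter CRS) obtained such rates for semiparametric NLARX models with sigmoid, radial basis and ridgelet units. Their theory requires stationary β-mixing data and bounded network inputs. In their application, however, the unit root tests for inflation were inconclusive, and they imposed stationarity as a simplification. Many series that economists wish to forecast raise the same doubt. This leaves open whether a network can learn an unknown function of trending variables, and how fast.

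The literature on integrated regressors suggests a negative answer when there are several trends. Kernel theory relies on recurrence (e.g. Karlsen, Myklebust and Tjøstheim (2007), and Wang and Phillips (2009)), and a random walk in three or more dimensions is transient. Results for several integrated regressors therefore impose a parametric form, an additive form or a single index (e.g. Chang and Park (2003), Schienle (2011), and Dong, Gao and Tjøstheim (2016)). Standard network theory does not help either. Barron's (1994) risk bound is proportional to the radius of the input region divided by $\sqrt n$, and with integrated inputs this radius is itself of order $\sqrt n$.

In this paper we show that networks converge at polynomial rates with any number of stochastic trends, and we determine the exponents. We assume sub-Gaussian errors and regressor increments, and we average the loss over recursive one-step forecasts. On Barron's class, which imposes no additive or index form, the excess forecast mean squared error is of order $n^{-1/3}$, up to logarithms, for every $k\ge2$. For Gaussian random walk regressors this exponent cannot be improved. For the same regressors with $k\ge3$, the worst-case error of every linear smoother stays bounded away from zero. We also find the exponents for mixtures of the three CRS activation functions with bounded slopes. One forecasting rule attains all of these rates without knowing the activation function, the number of trends or the cointegrating vectors.

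The main step is to approximate the regression function along the observed path only. A random walk of length $n$ is covered by about $n/h^2$ balls of radius $h$ in every dimension. We convert this fact into a bound on the number of hidden units by replacing the covering numbers in Makovoz's (1996) lemma with distances to a linear space that may depend on the path. Endogeneity is handled by a separate argument, which splits the error into a part that is unpredictable forward in time and a part that is unpredictable backward in time.

Section 2 describes the models and the forecasting rule. Section 3 gives the rates, with the main result in Proposition 3, and compares them with those of linear methods. Section 4 applies them to cointegrating regression with endogenous regressors. Section 5 concludes, and Appendix A contains the proofs.

## 2 Semiparametric ANN NLARX models without stationarity

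### 2.1 The model

Suppose that

$$Y_t=\theta_0(Z_t)+e_t,\qquad \theta_0(z)=\alpha_0+b_0'z+\eta_0(z),\qquad t=1,\dots,n. \tag{1}$$

For some filtration $\{\mathcal F_t\}$, the variable $Y_t$ is $\mathcal F_t$-measurable and $Z_t\in\mathbb R^d$ is $\mathcal F_{t-1}$-measurable. The leading case is

$$Z_t=(Y_{t-1},\dots,Y_{t-p},X_t',\dots,X_{t-q+1}')'. \tag{2}$$

Presample values, including $Y_0$ and $Z_0$, are zero. A random vector $W$ is called *$K$-sub-Gaussian* if $E\exp(|W|^2/K^2)\le2$. We use Assumption A.1 for the conditional mean and Assumption A.1′ for the conditional median.

**Assumption A.1:** Given $\mathcal F_{t-1}$, the error $e_t$ is $K$-sub-Gaussian with mean zero.

**Assumption A.1′:** Given $\mathcal F_{t-1}$, the error $e_t$ is $K$-sub-Gaussian with median zero. Its conditional density is at most $K$ everywhere and at least $1/K$ on $[-1/K,1/K]$.

**Assumption A.2:** Each increment $Z_t-Z_{t-1}$ is $K$-sub-Gaussian.

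Assumption A.2 places no restriction on dependence. It allows unit roots, drifts and long memory.

Throughout, $L=\log n$ and $n$ is sufficiently large. The letters $c$ and $C$ denote positive constants that depend only on the dimensions and on the fixed quantities in the assumptions and definitions. We identify a function $f$ with the vector $(f(Z_1),\dots,f(Z_n))$. The symbols $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ and $\operatorname{dist}$ refer to the unnormalized Euclidean structure of $\mathbb R^n$.

### 2.2 Semiparametric ANN forecasts

We consider four families $\mathcal A_1,\dots,\mathcal A_4$ of hidden units on $\mathbb R^d$.

*Class 1 – Sigmoid:* $a(z)=\psi(\gamma'z+\gamma_0)$, where $|\gamma|\le1$ and $\psi(x)=1/(1+e^{-x})$.

*Class 2 – Gaussian radial basis:* $a(z)=\exp\{-|z-\gamma|^2/(2\sigma^2)\}$, where $\sigma\ge1$.

*Class 3 – Ridgelet:* $a(z)=\phi(\gamma'z+\gamma_0)$, where $|\gamma|\le1$ and $\phi$ is a fixed derivative, of order at least one, of $e^{-x^2/2}$.

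*Class 4 – Fourier:* $a(z)=|w|^{-1}\{\cos(w'z+\gamma_0)-\cos\gamma_0\}$, where $w\ne0$.

Fix $\Delta\ge1$. Let $\Theta_j$ consist of the functions

$$\alpha+b'z+\int_{\mathcal A_j}a(z)\,d\mu(a),$$

where $|\alpha|\le\Delta$, $|b|\le\Delta$, and $\mu$ is a signed measure of total variation at most $\Delta$. Each $\Theta_j$ is convex, symmetric and uniformly Lipschitz.

Classes 1–3 use the activation functions of CRS. Unlike CRS, we leave locations unrestricted, bound the slopes in all three classes, and omit the scale normalization of the ridgelets. Class 4 gives Barron's (1993) class of functions whose Fourier transform has a bounded first absolute moment. This is the class $D_s$ of CRS, taken on all of $\mathbb R^d$. We fit it with cosine units, as in Jones (1992).

Each $\mathcal A_j$ has an $n^{-3}$-net with at most $n^C$ members for the supremum norm on $\{|z|\le n^2\}$ (see Appendix A). Let $\mathcal G_n$ be the finite list of networks

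$$g(z)=\alpha+b'z+\sum_{i=1}^r\alpha_ia_i(z),\qquad 0\le r\le2n,$$

with units from the four nets and all coefficients in $n^{-4}\mathbb Z\cap[-n,n]$. If $g$ is one of the $N_r$ networks with $r$ units, put $\operatorname{pen}(g)=\log\{(2n+1)N_r\}$. This penalty has the same order as the Schwarz penalty:

$$\sum_{g}e^{-\operatorname{pen}(g)}=1,\qquad L\le\operatorname{pen}(g)\le C(r+1)L. \tag{3}$$

Take $l(x)=x^2$ under A.1 and $l(x)=|x|$ under A.1′. Fix a constant $\lambda>0$ that is sufficiently small in terms of $K$. At date $t$, give the networks the probability weights

$$\omega_t(g)\propto\exp\Big\{-\lambda\sum_{1\le s<t}l(Y_s-g(Z_s))-\operatorname{pen}(g)\Big\}.$$

Let $\tilde\theta_t$ be a weighted median of the forecasts $g(Z_t)$. Our forecast $\hat\theta_t$ is the point of $[Y_{t-1}-L,Y_{t-1}+L]$ nearest to $\tilde\theta_t$. It is made ex ante, and its risk is

$$R_n=\frac1n\sum_{t=1}^nE\{\hat\theta_t-\theta_0(Z_t)\}^2 .$$

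Under A.1, $R_n$ is the amount by which the expected forecast mean squared error exceeds that of the true model. Under A.1′, the corresponding excess in mean absolute error is at most $KR_n$.

### 2.3 Stochastic trends

**Assumption B.1:** $Z_t=\Gamma(S_t)+U_t$, where $S_t\in\mathbb R^k$, each $U_t$ is $K$-sub-Gaussian, and $\Gamma$ is a nonrandom $K$-Lipschitz map. For Classes 1–3, $\Gamma$ is linear with $|\Gamma s|\ge|s|/K$.

**Assumption B.2:** $S_0=0$, and $S_t-S_s$ is $K\sqrt{t-s}$-sub-Gaussian for $s<t$. For $h\ge1$, the probability that $S_t$ lies within distance $h$ of a given point is at most $K(h/\sqrt t)^k$. The probability that it lies within distance $h$ of a given hyperplane is at most $Kh/\sqrt t$.

With linear $\Gamma$, B.1 is the usual common trends representation. The dependence between $U_t$ and $S_t$ is arbitrary. Assumption B.2 holds for random walks with centered sub-Gaussian steps and nonsingular covariance, by the Berry–Esseen theorem and the concentration bound of Esseen (1968). It also holds for centered Gaussian processes with $c(t-s)I\preceq\operatorname{Var}(S_t-S_s)\preceq C(t-s)I$.

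The next lemma gives primitive conditions that allow nonlinear feedback.

**Lemma 2.1.** *Suppose (1), (2), $\theta_0\in\Theta_j$, and A.1 or A.1′. Then A.2 and B.1 hold, with a possibly larger $K$, in each of the following cases.*

*(a) (Integrated exogenous variables.) $X_t=AS_t+U^X_t$, where $A$ has rank $k$, $S_t$ satisfies B.2, and each $U_t^X$ is $K$-sub-Gaussian. The derivative of $\theta_0$ in the $i$-th lag of $Y$ is bounded in absolute value by $\delta_i$, where $\sum_i\delta_i<1$.*

*(b) (A possible unit root in $Y_t$.) $j\le3$ and each $X_t$ is $K$-sub-Gaussian. The autoregressive polynomial of the linear part is $(1-\varphi x)P(x)$, where $0\le\varphi\le1$ and $P$ has no zeros in $|x|\le1$. Here $k=1$, $S_t=Y_{t-1}$, and the constants do not depend on $\varphi$.*

## 3 Convergence rates

We first bound the risk for general regressors. We then evaluate the bound for integrated regressors and compare it with what linear methods can achieve.

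### 3.1 Conditional mean and median forecasts with general regressors

Define

$$\kappa_j=\inf_V\Big\{1+E\dim V+\sup_{a\in\mathcal A_j}E\operatorname{dist}(a,V)\Big\}. \tag{4}$$

The infimum is over random linear subspaces $V$ of $\mathbb R^n$. These may depend on the whole path, including its future. They enter only the analysis.

**Proposition 1.** (general regressors): *Suppose (1), A.1 or A.1′, and A.2.*

*(a) If $\theta_0\in\Theta_j$, then $R_n\le CL^3\kappa_j/n$.*

*(b) If the regressors are nonrandom and the errors are i.i.d. $N(0,1)$, then every estimator $\check\theta\in\mathbb R^n$ satisfies*

$$\sup_{\theta_0\in\Theta_j}n^{-1}E\|\check\theta-\theta_0\|^2\ge c\kappa_j/n .$$

Thus, on every nonrandom path with bounded increments, the ex ante forecast is within a factor $CL^3$ of the minimax estimator that sees the whole sample.

Previously, Zhang (2013) showed that Kolmogorov widths determine, up to logarithms, the minimax in-sample risk over $\ell_1$ balls for a fixed design matrix. Part (b) is a version of that lower bound. Oracle inequalities for exponential weights are also well known (e.g. Yang (2004) and Gerchinovitz (2013)). Part (a) joins these ideas in a form that permits feedback from the errors to the regressors. It also needs only the expected distance of one unit at a time, which makes (4) computable for integrated processes.

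For Barron's class the risk has a simple geometric description. Let

$$W(m)=\min_{z_1,\dots,z_m\in\mathbb R^d}\sum_{t=1}^n\min_i|Z_t-z_i|^2,\qquad m_*=\min\{m\ge1:W(m)\le m^2\}.$$

Here $W(m)$ is the smallest within-cluster sum of squares when the regressors are divided into $m$ clusters.

**Proposition 2.** (Barron's class): *Suppose (1), A.1 or A.1′, and A.2.*

*(a) If $\theta_0\in\Theta_4$, then $R_n\le CL^3E[m_*]/n$. In particular, if $E|Z_t-Z_s|^2\le C|t-s|^{2H}$ for some $H\in(0,1]$, then*

$$R_n\le CL^3n^{-1/(2+2H)}.$$

*(b) In the setting of Proposition 1(b), every estimator satisfies*

$$\sup_{\theta_0\in\Theta_4}n^{-1}E\|\check\theta-\theta_0\|^2\ge c\,m_*/(nL).$$

Assumption A.2 alone gives $H=1$, and hence $R_n\le CL^3n^{-1/4}$. Integrated regressors without drift have $H=1/2$.

If the $Z_t$ are themselves $K$-sub-Gaussian, the bound $W(m)\le Cnm^{-2/d}\max_t|Z_t|^2$ gives the rate $n^{-(d+2)/(2d+2)}$, up to logarithms, with no mixing condition. This exponent is known for independent data (see Ma and Yang (2026)). The mean squared error exponent in CRS is the smaller number $(d+3)/(2d+4)$.

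### 3.2 Integrated regressors

Table 1 defines the exponents $\rho$ and $\rho_{\rm lin}$ used below.

**Table 1:** Mean squared error exponents with $k$ stochastic trends.

| Class | $\rho$, $k=1$ | $\rho$, $k\ge2$ | $\rho_{\rm lin}$, $k=1$ | $\rho_{\rm lin}$, $k\ge2$ |
|---|---|---|---|---|
| 1. Sigmoid | $2/3$ | $3/5$ | $1/2$ | $1/3$ |
| 2. Radial basis | $2/3$ | $k/(k+1)$ | $1/2$ | $k/(k+2)$ |
| 3. Ridgelet | $2/3$ | $3/5$ | $1/2$ | $1/3$ |
| 4. Fourier (Barron) | $1/2$ | $1/3$ | $1/3$ | $0$ |

By the *Gaussian benchmark* we mean model (1) with $d=k$, with $Z_t$ a random walk with $N(0,I)$ steps, and with i.i.d. $N(0,1)$ errors independent of the walk.

**Proposition 3.** (minimax rates with $k$ trends):

*(a) Suppose (1), A.1 or A.1′, A.2, B.1, B.2 and $\theta_0\in\Theta_j$. Then*

$$R_n\le CL^{3d+4}\,n^{-\rho}.$$

*If $k=1$ and $j\le3$, Assumption B.2 is not needed.*

*(b) In the Gaussian benchmark, every estimator $\check\theta\in\mathbb R^n$, and therefore every sequence of forecasts, satisfies*

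$$\sup_{\theta_0\in\Theta_j}n^{-1}E\|\check\theta-\theta_0\|^2\ge cL^{-1}n^{-\rho}.$$

In part (b) the function $\theta_0$ is fixed before the path is drawn, so the result does not follow from Proposition 1(b). For $j\neq2$ it remains valid when lags of $Y_t$ and of the walk are added as regressors. The reason is that the class then contains the functions that ignore those lags.

In Classes 1, 3 and 4 the second trend lowers the exponent, and further trends leave it unchanged. In particular, the exponent is the same for a recurrent planar walk and for a transient one. In Class 2 the exponent rises with $k$, because a transient path misses most radial bumps. The rows refer to different function classes, so the table does not rank the activation functions on a common target.

Lemma 2.1(b) and Proposition 3(a) also address the situation that CRS met with inflation and the output gap. If the nonlinear part belongs to one of Classes 1–3, the forecast risk is at most $n^{-2/3}$ times a power of $\log n$, uniformly over $\varphi\in[0,1]$. No unit root pretest is required.

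### 3.3 Comparison with kernel and linear sieve estimators

An estimator is a *linear smoother* if $\check\theta=\mathsf H\,(Y_1,\dots,Y_n)'$ for a matrix $\mathsf H$ that depends only on the regressors. Kernel, local polynomial, series, spline and kernel ridge estimators have this form when their tuning does not use the responses. So do the recursive forecasts built from them.

**Proposition 4.** (linear smoothers): *In the Gaussian benchmark, every linear smoother satisfies*

$$\sup_{\theta_0\in\Theta_j}n^{-1}E\|\check\theta-\theta_0\|^2\ge cL^{-1}n^{-\rho_{\rm lin}}.$$

*For $j=4$ and $k\ge3$, the left side is at least $c$.*

CRS argued that ANN sieves can converge faster than linear sieves. With integrated regressors they do so by a power of $n$ in every case of Table 1. On Barron's class with three or more trends, networks are uniformly consistent and linear smoothers are not.

## 4 Application: cointegrating regression with endogenous regressors

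In a cointegrating relation the error is usually serially correlated, and it is also correlated with the increments of the regressors.

**Assumption C:** $d=k$ and $Z_t=\xi_1+\dots+\xi_t$. The process $(\xi_t,e_t)$ is centered, stationary and Gaussian, with absolutely summable autocovariances and cross-covariances. The spectral density matrix of $\xi_t$ is positive definite at every frequency.

Under Assumption C, $\theta_0$ is a structural function and need not be a conditional mean. Consider the penalized least squares sieve estimator

$$\hat g=\arg\min_{g\in\mathcal G_n}\Big\{\lambda\sum_{t=1}^n(Y_t-g(Z_t))^2+\operatorname{pen}(g)\Big\}.$$

**Proposition 5.** (sieve least squares): *Suppose (1) and $\theta_0\in\Theta_j$. Suppose either Assumption C, or Assumptions A.1, A.2, B.1 and B.2. If the constant $\lambda$ is small enough in terms of the constants in these assumptions, then*

$$n^{-1}E\|\hat g-\theta_0\|^2\le CL^{3d+2}\,n^{-\rho}.$$

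The Gaussian benchmark satisfies Assumption C, so the exponents cannot be improved under that assumption.

Previously, Wang and Phillips (2009) discovered that kernel regression on a single integrated regressor is consistent under endogeneity without instruments. Their argument uses local time. Proposition 5 shows that for Gaussian data and in-sample loss the conclusion holds with any number of integrated regressors, including those that have no local time. The proof is in the spirit of the forward and backward martingale decomposition of Lyons and Zheng (1988).

## 5 Conclusions

For the four network classes studied here, with sub-Gaussian errors and regressor increments, consistent forecasting requires neither stationarity nor recurrence. With integrated regressors we have found the rates up to logarithmic factors, and shown that they are minimax for Gaussian random walks. Except for radial basis mixtures, the exponents depend on the number of trends only through whether it exceeds one.

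Several questions remain. The logarithmic factors in our bounds do not match, and our tail assumptions are stronger than the fourth moment condition of CRS. Our loss is an average along the path, so we obtain neither pointwise inference nor accuracy in regions that the path has not visited. The ex ante bounds concern a combination of networks, whose computation we have not addressed, and for a single fitted network we have only in-sample bounds. Finally, the lower bounds use exogenous trends. We have not proved that the exponent $2/3$ is optimal in the setting of Lemma 2.1(b).

## A Proofs

**Existence of the nets.** Parametrize Classes 1 and 3 by $(\gamma,\gamma_0)$, and Class 2 by $(1/\sigma,\gamma/\sigma)$. Write a unit of Class 4 as

$$-\int_0^{v'z}\sin(\tau x+\gamma_0)\,dx,\qquad |v|=1,\quad\tau>0,\quad\gamma_0\in[0,2\pi].$$

On $\{|z|\le n^2\}$ each unit is $n^C$-Lipschitz in its parameters. If the parameter vector has norm larger than $n^4$, the unit is within $n^{-3}/2$ of $0$ or of $1$ on that ball. A grid on the remaining parameters, together with at most two further units, gives the net.

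**Proof of Lemma 2.1:** (a) Let $y(s)$ be the unique solution of $y=\theta_0(y,\dots,y,As,\dots,As)$. By contraction, $y(\cdot)$ is $C$-Lipschitz and $|y(0)|\le C$. Put $D_t=Y_t-y(S_t)$. Then

$$|D_t|\le\sum_i\delta_i|D_{t-i}|+C\sum_{i\le\max(p,q)}|S_t-S_{t-i}|+C\sum_{0\le i<q}|U^X_{t-i}|+|e_t|.$$

Induction and the triangle inequality for the sub-Gaussian norm show that $D_t$ is $C$-sub-Gaussian. This gives A.2, and it gives B.1 with $\Gamma(s)=(y(s),\dots,y(s),As,\dots,As)$.

If $j\le3$, then $\eta_0$ is bounded, so the linear coefficient of the $i$-th lag is at most $\delta_i$ in absolute value. The equation for $y(s)$ then shows that $y(s)$ is a linear function plus a bounded function. Move the bounded part into $U_t$. The resulting linear map is injective because $A$ is.

(b) The variables $\eta_0(Z_t)$, $X_t$ and $e_t$ are $C$-sub-Gaussian, and $1/P$ has absolutely summable coefficients. Hence $v_t=Y_t-\varphi Y_{t-1}$ is $C$-sub-Gaussian. So is

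$$Y_t-Y_{t-1}=v_t-(1-\varphi)\sum_{i\ge0}\varphi^iv_{t-1-i},$$

uniformly in $\varphi$. Take $\Gamma(s)=(s,\dots,s,0,\dots,0)$. □

### Upper bounds for general regressors

Write $u(g)=g-\theta_0\in\mathbb R^n$ and

$$\mathcal E_n=E\min_{g\in\mathcal G_n}\{\|u(g)\|^2+\operatorname{pen}(g)\}.$$

**Lemma A.1.** *Under the assumptions of Proposition 1(a), $nR_n\le CL^2\mathcal E_n$.*

*Proof.* Let $D_t(u)=l(e_t-u)-l(e_t)$, and let $E_{t-1}$ denote expectation given $\mathcal F_{t-1}$. For small $\lambda$ and all real $u$,

$$E_{t-1}e^{-\lambda D_t(u)}\le1-c(u^2\wedge1),\qquad E_{t-1}e^{\lambda D_t(u)}\le e^{Cu^2}. \tag{5}$$

Under A.1 this follows from $D_t(u)=u^2-2ue_t$ and $E_{t-1}e^{xe_t}\le e^{Cx^2}$.

Under A.1′, let $F_t$ be the conditional distribution function of $e_t$. Then $E_{t-1}D_t(u)=\int_0^u(2F_t(x)-1)\,dx$, which lies between $c(u^2\wedge|u|)$ and $Ku^2$. Also $|D_t(u)|\le|u|$ and $|D_t(u)-|u||\le2|e_t|$. Thus $D_t(u)-E_{t-1}D_t(u)$ is conditionally $C(|u|\wedge1)$-sub-Gaussian, and (5) follows again.

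Put

$$\Lambda_t(g)=\lambda\sum_{s\le t}D_s(u_s(g))+\operatorname{pen}(g),\qquad \Phi_t=\sum_ge^{-\Lambda_t(g)}.$$

Then $\Phi_0=1$ and $\Phi_t/\Phi_{t-1}=\sum_g\omega_t(g)e^{-\lambda D_t(u_t(g))}$. The first bound in (5) and $\log x\le x-1$ give

$$c\sum_tE\sum_g\omega_t(g)\,(u_t(g)^2\wedge1)\le-E\log\Phi_n\le E\min_g\Lambda_n(g).$$

By (3) and the second bound in (5), the variable

$$\Xi=\sum_g\exp\{\Lambda_n(g)-2\operatorname{pen}(g)-C\|u(g)\|^2\}$$

has mean at most one. For all $g$ simultaneously, $\Lambda_n(g)\le2\operatorname{pen}(g)+C\|u(g)\|^2+\log\Xi$. By Jensen's inequality, $E\min_g\Lambda_n(g)\le C\mathcal E_n$.

Networks carrying at least half of the weight $\omega_t$ satisfy $|u_t(g)|\ge|\tilde\theta_t-\theta_0(Z_t)|$. Therefore

$$\sum_tE[\{\tilde\theta_t-\theta_0(Z_t)\}^2\wedge1]\le C\mathcal E_n .$$

Finally, $\zeta_t=\theta_0(Z_t)-Y_{t-1}$ is $C$-sub-Gaussian, by A.2 and the Lipschitz property of $\theta_0$. The definition of $\hat\theta_t$ gives

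$$\{\hat\theta_t-\theta_0(Z_t)\}^2\le4L^2[\{\tilde\theta_t-\theta_0(Z_t)\}^2\wedge1]+4\zeta_t^2\,1\{|\zeta_t|>L\}.$$

The last term has mean at most $Ce^{-cL^2}$. Summing over $t$ proves the lemma. □

The next lemma takes the place of Makovoz's lemma. The determinant identities in its proof are those of volume sampling (Deshpande et al. (2006), and Dereziński, Khanna and Mahoney (2020)). Bach (2017) gives related approximation bounds in terms of effective dimension.

**Lemma A.2.** *Let $f=\sum_{i=1}^N\mu_ia_i$ with $a_i\in\mathbb R^n$ and $\mu_i\ge0$, and let $V$ be a subspace of $\mathbb R^n$. Then there is a vector $\beta\in\mathbb R^N$, with $r$ nonzero entries, such that*

$$r+\Big\|f-\sum_i\beta_ia_i\Big\|^2+|\beta-\mu|^2\le\dim V+2\sum_i\mu_i\{1+\operatorname{dist}(a_i,V)\}.$$

*Proof.* Put $c_i=1+\operatorname{dist}(a_i,V)$ and $\bar c=\sum_i\mu_ic_i$. Let $\iota_i$ be the $i$-th coordinate vector of $\mathbb R^N$, and define

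$$v_i=\sqrt{\mu_i/c_i}\;(a_i,\iota_i),\qquad \bar f=(f,\mu)=\sum_i\sqrt{\mu_ic_i}\;v_i,\qquad \Sigma=\sum_iv_iv_i'.$$

For $J\subset\{1,\dots,N\}$, let $D_J$ be the Gram determinant of $\{v_i:i\in J\}$, with $D_\emptyset=1$. Let $V_J$ be the span of these vectors. The Cauchy–Binet formula gives

$$\sum_Jx^{|J|}D_J=\det(I+x\Sigma). \tag{6}$$

Draw $J$ with probability $D_J/\det(I+\Sigma)$. Differentiating (6) at $x=1$ gives $E|J|=\operatorname{tr}\Sigma(I+\Sigma)^{-1}$. The matrix $\Sigma(I+\Sigma)^{-1}$ is dominated both by $I$ and by $\Sigma$. Use the first bound on $V\times\{0\}$ and the second on its orthogonal complement. This yields

$$E|J|\le\dim V+\sum_i\operatorname{dist}(v_i,V\times\{0\})^2\le\dim V+\bar c .$$

Now append $\bar f$ to the list of vectors and apply (6) with $x=1$:

$$\det(I+\Sigma+\bar f\bar f')=\sum_JD_J\{1+\operatorname{dist}(\bar f,V_J)^2\}.$$

Hence $E\operatorname{dist}(\bar f,V_J)^2=\bar f'(I+\Sigma)^{-1}\bar f$. This is at most $\bar c$, since $B'(I+BB')^{-1}B\preceq I$ for the matrix $B$ with columns $v_i$.

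Some $J$ therefore has $|J|+\operatorname{dist}(\bar f,V_J)^2\le\dim V+2\bar c$. The point of $V_J$ nearest to $\bar f$ has the form $(\sum_i\beta_ia_i,\beta)$ with $\beta$ supported on $J$. □

**Lemma A.3.** *If A.2 holds and $\theta_0\in\Theta_j$, then $\mathcal E_n\le CL\kappa_j$.*

*Proof.* The variable $\max_t|Z_t|$ is $nK$-sub-Gaussian. On the event that it exceeds $n^2$, take $g=0$. This event contributes $o(1)$ to $\mathcal E_n$.

Otherwise fix the path and a subspace $V$, and write $\eta_0=\int a\,d\mu$. Absorb the sign of $\mu$ into the units. The mean of a bounded random vector in $\mathbb R^{n+1}$ lies in the convex hull of its range. Applying this to $(a,\operatorname{dist}(a,V))$ shows that, along the path, $\eta_0$ is a finite sum $\sum_i\mu_ia_i$ with

$$\mu_i\ge0,\qquad\sum_i\mu_i\le\Delta,\qquad\sum_i\mu_i\operatorname{dist}(a_i,V)=\int\operatorname{dist}(a,V)\,d|\mu| .$$

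Apply Lemma A.2. If its bound exceeds $2n$, apply it with $V=\mathbb R^n$ instead, which gives a bound of at most $n+2\Delta\le2n$. In either case $r\le2n$ and $|\beta_i|\le\Delta+\sqrt{2n}\le n$.

Add the linear part of $\theta_0$, replace each unit by a member of the net, and round the coefficients. This changes each value by at most $C/n$. By (3),

$$\min_g\{\|u(g)\|^2+\operatorname{pen}(g)\}\le CL\Big\{1+\dim V+\int\operatorname{dist}(a,V)\,d|\mu|\Big\}.$$

The measure $\mu$ is nonrandom, so the lemma follows from Fubini's theorem. □

### Lower bounds for general regressors

In the next two lemmas the errors are i.i.d. $N(0,1)$ and independent of the regressors, whose law does not depend on $\theta_0$. Write $\mathcal R(\check\theta)=\sup_{\theta_0\in\Theta_j}E\|\check\theta-\theta_0\|^2$.

**Lemma A.4.** *Suppose that $\sum_{i=1}^M\beta_if_i\in\Theta_j$ for all $\beta\in[-1,1]^M$. Let $B$ be the Gram matrix of $f_1,\dots,f_M$ along the path. Then every estimator satisfies*

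$$\mathcal R(\check\theta)\ge E\operatorname{tr}B(B+\pi^2I)^{-1}.$$

*In particular, $\mathcal R(\check\theta)\ge c$.*

*Proof.* Give the $\beta_i$ independent priors with density $\cos^2(\pi x/2)$ on $[-1,1]$, whose Fisher information is $\pi^2$. Condition on the path. Projecting $\check\theta$ on the span of the $f_i$ cannot increase its error, so we may write $\check\theta=\sum_i\check\beta_if_i$.

The inequality of Van Trees (1968) states that the Bayes error matrix dominates the inverse of the sum of the sample and prior information matrices. Here it gives

$$E(\check\beta-\beta)(\check\beta-\beta)'\succeq(B+\pi^2I)^{-1}.$$

Multiply by $B$, take the trace and average over the path. For the last statement take $M=1$ and $f_1\equiv1$. □

**Lemma A.5.** *Let $a$ and $\bar a$ be i.i.d. random elements of $\Theta_j$, independent of the path. Suppose that*

$$E\|a\|^2=A>0,\qquad E\|a\|^4\le PA,\qquad E\langle a,\bar a\rangle^2\le QA .$$

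*Then $\mathcal R(\check\theta)\ge cA/(1+\sqrt P+Q)$ for every estimator, and $\mathcal R(\check\theta)\ge A/(1+Q)$ for every linear smoother.*

*Proof.* Take $M=\lceil\sqrt P+Q\rceil$ independent copies $a_i$ of $a$, and put $f_i=a_i/M$. Then $E\operatorname{tr}B=A/M$ and

$$E\operatorname{tr}B^2\le A(P/M^3+Q/M^2)\le2A/M .$$

Apply Lemma A.4 for each value of the $a_i$ and average. The inequality $x/(x+\pi^2)\ge x/\pi^2-x^2/\pi^4$ gives the first claim.

For the second claim, let $\Sigma=E[aa'\mid Z_1,\dots,Z_n]$, an $n\times n$ matrix. Then $E\operatorname{tr}\Sigma=A$ and $E\operatorname{tr}\Sigma^2=E\langle a,\bar a\rangle^2$. Given the path, the risk of a linear smoother, averaged over $\theta_0=a$, is

$$\operatorname{tr}\{(I-\mathsf H)\Sigma(I-\mathsf H)'+\mathsf H\mathsf H'\}\ge\operatorname{tr}\Sigma(I+\Sigma)^{-1}.$$

By the Cauchy–Schwarz inequality, the mean of the right side is at least $A^2/(A+QA)$. □

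### Proofs of the propositions

**Proof of Proposition 1:** Part (a) follows from Lemmas A.1 and A.3.

For (b), Lemma A.4 lets us assume $m=\lfloor\kappa_j/2\rfloor\ge1$. By (4), every subspace $V$ of dimension less than $m$ has $\sup_a\operatorname{dist}(a,V)\ge\kappa_j-m\ge m$. Hence the supremum of the volumes spanned by $m$ units is positive, and it is finite.

Choose $a_1,\dots,a_m$ attaining at least half of this supremum. Each $a_i$ is at distance at least $m/2$ from the span of the others, since otherwise replacing it would more than double the volume.

Put $f_i=a_i/m$. The diagonal entries of $B^{-1}$ are the inverse squared distances of each $f_i$ from the span of the others, so $\operatorname{tr}B^{-1}\le4m$. By Jensen's inequality,

$$\operatorname{tr}B(B+\pi^2I)^{-1}=\operatorname{tr}(I+\pi^2B^{-1})^{-1}\ge m/(1+4\pi^2).$$

Lemma A.4 completes the proof. □

**Proof of Proposition 2:** (a) Let $V$ consist of the vectors that are constant on each cluster of an optimal division into $m_*$ clusters. Fourier units are 1-Lipschitz, so $\operatorname{dist}(a,V)\le W(m_*)^{1/2}\le m_*$. Hence $\kappa_4\le3Em_*$, and Proposition 1(a) applies.

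Since $W$ is nonincreasing,

$$m_*\le m+W(m)^{1/2}+1\quad\text{for every }m\ge1. \tag{7}$$

Using $m$ blocks of consecutive dates as clusters gives $EW(m)\le Cn(n/m)^{2H}$. Take $m=\lceil n^{(1+2H)/(2+2H)}\rceil$.

(b) The path lies in a cube of side $Cn$. Fix an integer $M\ge1$. Call a dyadic subcube of side $h$ *heavy* if it contains $Z_t$ for at least $M/h^2$ dates. The parent of a heavy cube is heavy. Heavy cubes have $h\ge n^{-1/2}$, so they occupy at most $CL$ generations.

Suppose that every generation has fewer than $M$ heavy cubes. The maximal non-heavy cubes cover the path, and there are at most $m=\lfloor C_1ML\rfloor$ of them for a large constant $C_1$. Using their centers gives $W(m)\le dMm\le m^2$. Thus $m_*\le C_1ML$.

Now take $M=\lfloor m_*/(2C_1L)\rfloor$. By the last statement of Lemma A.4, we may assume $M\ge2\cdot3^d$. Some generation, of side $h$, then has at least $M$ heavy cubes. Select between $M/(2\cdot3^d)$ and $M$ of them whose open concentric triples are disjoint and avoid the origin. Call their centers $z_i$.

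Fix a smooth $\chi$ that equals one on $[-\frac12,\frac12]^d$ and is supported in $(-\frac32,\frac32)^d$. Put

$$f_i(z)=c_0hM^{-1/2}\chi((z-z_i)/h).$$

The first absolute Fourier moment is unchanged by the map $f\mapsto hf(\cdot/h)$. By the Cauchy–Schwarz inequality, it is at most $C$ times the $L_2$ Sobolev norm of order $d+1$. Because the supports are disjoint, this norm of $\sum_i\beta_i\chi(\cdot-z_i/h)$ is at most $C\sqrt M$ when all $|\beta_i|\le1$.

For small $c_0$, therefore, $\sum_i\beta_if_i$ has Fourier moment at most one. It vanishes at the origin, so Fourier inversion places it in $\Theta_4$. The Gram matrix of the $f_i$ is diagonal with entries at least $c_0^2$. Lemma A.4 gives $\mathcal R(\check\theta)\ge cM$. □

**Proof of Proposition 3(a):** By Proposition 1(a), it suffices to prove

$$\kappa_j\le CL^{3d+1}n^{1-\rho}. \tag{8}$$

*Class 4.* Assumptions B.1 and B.2 give $E|Z_t-Z_s|^2\le C|t-s|$. The proof of Proposition 2(a) then gives $\kappa_4\le Cn^{2/3}$ for every $k$.

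If $k=1$, cluster the dates by $\lfloor S_t\rfloor$, with centers $\Gamma(\lfloor S_t\rfloor)$. The expected number of clusters is at most $2E\max_t|S_t|+2\le C\sqrt{nL}$. The expected sum of squares is at most $Cn$. By (7), $\kappa_4\le C\sqrt{nL}$.

*Classes 1–3: the approximating space.* Write a unit as $a(z)=F(\ell(z))$, with $\ell$ affine and 1-Lipschitz. For $j=1,3$, the map $\ell$ is scalar and $F$ is $\psi$ or $\phi$. For $j=2$, $\ell(z)=(z-\gamma)/\sigma$ and $F(x)=e^{-|x|^2/2}$. We use two facts.

1. On $\{|x|\le6L\}$, $F$ is within $1/n$ of a polynomial of degree at most $L^3$.
2. On $\{|x|\ge L\}$, $F$ is within $1/n$ of zero, or of $1\{x>0\}$ when $j=1$.

The second fact is immediate. For $j=2$ the first follows from the Taylor series of the exponential. For $j=1,3$ it follows from Bernstein's theorem. That theorem states that a function analytic and bounded on $|\operatorname{Im}x|\le1$ is approximated on $[-T,T]$, $T\ge1$, by polynomials of degree $N$ with error at most $CTe^{-cN/T}$.

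Given a partition of the dates into groups, let $V$ consist of the vectors that agree on each group with a polynomial in $Z_t$ of degree at most $L^3$. Each group contributes at most $CL^{3d}$ to $\dim V$.

We work on the event that $|U_t|\le L$ for all $t$. When B.2 is assumed, we also require $|S_t-S_s|\le L\sqrt{t-s}$ for all $s<t$. The complement has probability at most $Cn^2e^{-cL^2}$. Since $\|a\|\le C\sqrt n$, it contributes $o(1)$ to $E\operatorname{dist}(a,V)$.

Put $x_t=\ell(\Gamma S_t)$, so that $|\ell(Z_t)-x_t|\le L$. Call a group *good* for $a$ in either of two cases:

- $|x_t|\le5L$ throughout the group;
- $|x_t|\ge2L$ throughout the group, with constant sign if $j\ne2$.

Otherwise call it *bad*. If $N_a$ dates lie in bad groups, the two facts give

$$\operatorname{dist}(a,V)\le1+C\sqrt{N_a}. \tag{9}$$

*Classes 1–3 with $k=1$.* Sort the dates by $S_t$ and cut the list into at most $m$ groups of size at most $\lceil n/m\rceil$. The set $\{s:|\ell(\Gamma s)|<2L\}$ is an interval, and only a group that straddles one of its endpoints can be bad. Hence $N_a\le2\lceil n/m\rceil$. Taking $m=\lceil n^{1/3}\rceil$ proves (8). Assumption B.2 has not been used.

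*Classes 1 and 3 with $k\ge2$.* Use blocks of $\tau=\lceil n^{3/5}\rceil$ consecutive dates. There are at most $Cn^{2/5}$ blocks, and within each of them $S_t$ varies by at most $h=L\sqrt\tau$.

If $\ell\circ\Gamma$ is constant, no block is bad. Otherwise, every $S_t$ in a bad block is within $h$ of one of the two hyperplanes $\{s:\ell(\Gamma s)=\pm2L\}$. By B.2,

$$EN_a\le C\sum_th/\sqrt t\le CLn^{4/5}.$$

Together with (9), this proves (8).

*Class 2 with $k\ge2$.* Let $m=\lceil n^{1/(k+1)}\rceil$. For $T=1,2,4,\dots$, split the dates $T\le t<2T$ into at most $m$ blocks of at most $\lceil T/m\rceil$ consecutive dates. There are at most $CmL$ blocks in all. A block with one date is good, so consider $T>m$. Within a block, $S_t$ then varies by at most $h=L\sqrt{2T/m}$.

A bad block has one date with $|\Gamma S_t-\gamma|<2L\sigma$ and another with $|\Gamma S_t-\gamma|>5L\sigma$. This forces $3L\sigma\le Kh$. Its first date therefore satisfies $|\Gamma S_t-\gamma|\le2Kh$, which confines $S_t$ to a fixed ball of radius $Ch$. By B.2 this has probability at most $C(L/\sqrt m)^k$.

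Now $\sqrt{N_a}$ is at most the sum of the square roots of the lengths of the bad blocks. Hence

$$E\sqrt{N_a}\le C\sum_Tm\sqrt{T/m}\,(L/\sqrt m)^k\le CL^k\sqrt n\,m^{-(k-1)/2}\le CL^kn^{1/(k+1)}.$$

Since $k\le d$, this proves (8). □

**Proof of Propositions 3(b) and 4:** We apply Lemma A.5. Define

$$G_i(h)=1+\sum_{t=1}^n\min\{1,(h/\sqrt t)^i\}.$$

Then $G_1(h)\le Ch\sqrt n$ for $h\ge n^{-1/2}$. For $h\ge1$ we have $G_2(h)\le Ch^2L$, and $G_i(h)\le Ch^2$ when $i\ge3$.

Let $S_t$ be a standard Gaussian walk in $\mathbb R^i$. The density of $S_t-S_s$ is at most $|t-s|^{-i/2}$. So for every fixed bounded integrable function $f\ge0$ on $\mathbb R^i$,

$$\sum_{s,t}Ef((S_t-S_s)/h)\le CnG_i(h). \tag{10}$$

As before, let $\Sigma=E[aa'\mid Z_1,\dots,Z_n]$, so that $E\langle a,\bar a\rangle^2=E\operatorname{tr}\Sigma^2$. We use repeatedly that $0\preceq\Sigma\preceq\bar\Sigma$ implies $\operatorname{tr}\Sigma^2\le\sum_{s,t}\bar\Sigma_{st}^2$.

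*Class 4.* For $n^{-1/2}\le h\le\sqrt n$, let $a(z)=h\sin(w'z/h)$, with $w$ uniform on the unit ball of $\mathbb R^k$. This is $|w|$ times a Fourier unit, so it lies in $\Theta_4$. Since

$$E[\sin^2(w'Z_t/h)\mid w]=(1-e^{-2t|w|^2/h^2})/2,$$

we have $A\ge cnh^2$. Since $|a|\le h$, we may take $P=nh^2$.

Adding the second moment matrix of $h\cos(w'z/h)$ to $\Sigma$ gives $\bar\Sigma_{st}=h^2\varrho((Z_t-Z_s)/h)$, where $\varrho$ is the characteristic function of $w$. By Plancherel's theorem $\varrho^2$ is integrable. By (10) we may take $Q=Ch^2G_k(h)$.

For general estimators choose $h=1$ if $k=1$ and $h=n^{1/6}$ if $k\ge2$. Lemma A.5 gives $\mathcal R\ge cn^{1/2}$ and $\mathcal R\ge cn^{2/3}/L$, respectively.

For linear smoothers choose $h=n^{-1/6}$ if $k=1$, which gives $\mathcal R\ge cn^{2/3}$. Choose $h=1$ if $k\ge2$. This gives $\mathcal R\ge cn/L$ when $k=2$ and $\mathcal R\ge cn$ when $k\ge3$.

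*Classes 1 and 3.* Let $F_0(x)=\{\psi(x+1)-2\psi(x)+\psi(x-1)\}/4$ for $j=1$, and $F_0=\phi$ for $j=3$. In both cases $F_0$ is a nonzero real analytic Schwartz function with integral zero.

Let $i=\min(k,2)$. Let $v$ be uniform on the unit sphere of the first $i$ coordinates, and let $b$ be independent and uniform on $[-2\sqrt n,2\sqrt n]$. For $1\le h\le\sqrt n$ put

$$a(z)=F_0((v'z-b)/h)\in\Theta_j .$$

Each event $|v'Z_t|\le\sqrt n$ has probability at least $c$. Integrating over $b$ therefore gives $A\ge ch\sqrt n$.

For the upper bounds, extend the integral over $b$ to the whole line. First,

$$E\|a\|^4\le\frac h{4\sqrt n}\sum_{s,t}E\int F_0(y)^2F_0\big(y+v'(Z_t-Z_s)/h\big)^2dy\le Ch\sqrt n\,G_1(h)$$

by (10). We may thus take $P=Ch\sqrt n$. Second, $\Sigma\preceq\bar\Sigma$, where

$$\bar\Sigma_{st}=\frac h{4\sqrt n}\,\varrho((Z_t-Z_s)/h),\qquad\varrho(x)=E_v\int F_0(y)F_0(y+v'x)\,dy .$$

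The function $\varrho$ is bounded and depends only on the first $i$ coordinates. It is square integrable on $\mathbb R^i$. This is clear for $i=1$. For $i=2$, polar coordinates show that $\varrho$ is a constant times the Fourier transform of $w\mapsto|\tilde F_0(|w|)|^2/|w|$, where $\tilde F_0$ is the Fourier transform of $F_0$. That function is in $L_2(\mathbb R^2)$ because $\tilde F_0(0)=0$. By (10) we may take $Q=ChG_i(h)/\sqrt n$.

For general estimators choose $h=n^{1/6}$ if $k=1$ and $h=n^{3/10}$ if $k\ge2$. These give $\mathcal R\ge cn^{1/3}$ and $\mathcal R\ge cn^{2/5}/L$.

For linear smoothers choose $h=1$ and $h=n^{1/6}$, respectively. These give $\mathcal R\ge cn^{1/2}$ and $\mathcal R\ge cn^{2/3}/L$.

*Class 2.* For $1\le h\le\sqrt n$, let $a(z)=\exp\{-|z-\gamma|^2/(2h^2)\}$, with $\gamma$ uniform on the ball of radius $2\sqrt n$. Put $\nu=(h/\sqrt n)^k$. As above, $A\ge cn\nu$. Extending the integral over $\gamma$ to $\mathbb R^k$ gives

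$$E\|a\|^4\le C\nu\sum_{s,t}Ee^{-|Z_t-Z_s|^2/(2h^2)},\qquad\bar\Sigma_{st}=C\nu\,e^{-|Z_t-Z_s|^2/(4h^2)}.$$

By (10) we may take $P=CG_k(h)$ and $Q=C\nu G_k(h)$.

For $k=1$ these are the same bounds as in Class 1. For $k\ge2$, the choice $h=n^{k/(2k+2)}$ makes $\nu=1/h$, and gives $\mathcal R\ge cn^{1/(k+1)}/L$ for general estimators. The choice $h=n^{k/(2k+4)}$ makes $\nu=1/h^2$, and gives $\mathcal R\ge cn^{2/(k+2)}/L$ for linear smoothers.

Dividing all these bounds by $n$ gives the exponents in Table 1. □

**Proof of Proposition 5:** Assumption C implies A.2, B.1 and B.2 with $S_t=Z_t$ and $U_t=0$. Lemma A.3 and (8) use no condition on the errors. In both cases, therefore, $\mathcal E_n\le CL^{3d+2}n^{1-\rho}$.

We show that, for some constant $C_1$ not depending on $\lambda$,

$$T_n=\max_g\big\{2|\langle e,u(g)\rangle|-\tfrac12\|u(g)\|^2-C_1\operatorname{pen}(g)\big\}\quad\text{satisfies}\quad ET_n\le CL. \tag{11}$$

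This suffices. If $\lambda\le1/C_1$, the definition of $\hat g$ gives, for every $g$,

$$\tfrac12\|u(\hat g)\|^2\le\tfrac32\|u(g)\|^2+(2/\lambda)\operatorname{pen}(g)+2T_n,$$

so that $E\|u(\hat g)\|^2\le C\mathcal E_n$.

*Step 1: a maximal inequality.* Suppose that a random vector $\epsilon$ and countably many random vectors $u^{(i)}$ satisfy

$$E\exp\{x\langle\epsilon,u^{(i)}\rangle-vx^2\|u^{(i)}\|^2\}\le1\quad\text{for all real }x, \tag{12}$$

with a constant $v>0$. Let $\sum_ie^{-p_i}\le1$. Take $x=\pm1/(16v)$, sum with weights $e^{-p_i}$, and apply Jensen's inequality. We obtain

$$E\sup_i\big\{2|\langle\epsilon,u^{(i)}\rangle|-\tfrac18\|u^{(i)}\|^2-32vp_i\big\}\le32v\log2. \tag{13}$$

Under A.1, (12) holds for $\epsilon=e$ and the vectors $u(g)$, which proves (11). From now on suppose Assumption C.

*Step 2: splitting the error.* Stack $\xi_1,\dots,\xi_n$ into a vector $\xi$. By the spectral condition, its covariance matrix satisfies $\Omega\succeq cI$. Let $y=\Omega^{-1}\xi$, with blocks $y_1,\dots,y_n$. Then $\operatorname{Cov}(y,\xi)=I$ and $\operatorname{Var}(y)\preceq CI$. Define

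$$e_t^-=\sum_{1\le s\le t}\operatorname{Cov}(e_t,\xi_s)\,y_s,\qquad e_t^+=e_t-e_t^- .$$

We have $\operatorname{Cov}(e_t^-,\xi_s)=\operatorname{Cov}(e_t,\xi_s)1\{s\le t\}$. So $e_t^+$ is uncorrelated with $\xi_1,\dots,\xi_t$, and $e_t^-$ is uncorrelated with $\xi_{t+1},\dots,\xi_n$.

Absolute summability bounds the absolute row and column sums of $\operatorname{Var}(e)$ and of the triangular matrix defining $e^-$. Hence $\operatorname{Var}(e^\pm)\preceq2vI$ for a constant $v$.

*Step 3: forward and backward inequalities.* Let $\zeta_1,\dots,\zeta_n$ be the standardized innovations of $\xi_1,\dots,\xi_n$. Write $e^+=D\zeta+e^\perp$, with $e^\perp$ independent of $\xi$. By Step 2, row $t$ of $D$ involves only the $\zeta_s$ with $s>t$.

Suppose that each $u_t$ is a function of $\xi_1,\dots,\xi_t$. Then block $s$ of $D'u$ is a function of $\zeta_1,\dots,\zeta_{s-1}$. Integrating first over $e^\perp$ and then over $\zeta_n,\dots,\zeta_1$ gives

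$$E\exp\big\{x\langle e^+,u\rangle-\tfrac12x^2u'\operatorname{Var}(e^+)u\big\}=1 .$$

Thus (12) holds for $e^+$ and such a vector $u$. Reversing time, (12) holds for $e^-$ whenever each $u_t$ is a function of $\xi_{t+1},\dots,\xi_n$.

*Step 4: the terminal value.* The forward inequality applies directly to $u(g)$. For the backward inequality define

$$u_t(g,z)=(g-\theta_0)\Big(z-\sum_{t<s\le n}\xi_s\Big),\qquad z\in n^{-3}\mathbb Z^k .$$

Put $p(z)=CL+(k+1)\log(1+|z|)$, with $C$ large enough that $\sum_ze^{-p(z)}\le1$. Apply (13) to $e^-$ and the vectors $u(g,z)$, with penalties $\operatorname{pen}(g)+p(z)$.

Let $\bar z$ be the lattice point nearest to $Z_n$, so that $Ep(\bar z)\le CL$. Every function $g-\theta_0$ is $Cn^2$-Lipschitz, and therefore $\|u(g,\bar z)-u(g)\|\le Cn^{-1/2}$. Uniformly in $g$,

$$|\langle e^-,u(g)\rangle|\le|\langle e^-,u(g,\bar z)\rangle|+Cn^{-1/2}\|e^-\|,\qquad\|u(g,\bar z)\|^2\le2\|u(g)\|^2+C .$$

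Also $E\|e^-\|\le C\sqrt n$. Adding the two instances of (13) proves (11) with $C_1=64v$. □
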